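\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\Sys}{\mathcal{S}}
\newcommand{\AP}{\mathit{AP}}
\newcommand{\trace}{\mathrm{trace}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\risk}{\mathrm{risk}}
\newcommand{\act}{\mathrm{act}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\always}{\square}
\newcommand{\eventually}{\lozenge}
\newcommand{\nxt}{\bigcirc}

\title{A Sharp Threshold for Instance-Optimal\\ Randomized LTL Model Checking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A model checker that explores only part of a finite probabilistic transition system can still bound the probability of violating a formula $\phi$ of linear temporal logic (LTL). The progress measure gives a bound that holds with certainty. Statistical model checking gives a bound that is wrong with probability at most $\delta$. We ask whether a single algorithm can match, on every system, every sound randomized verifier, including one designed for that very system. Cost is the number of explored transitions, and $0<\delta\le\frac14$.

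We answer this question for all of LTL. Each formula has a computable rational threshold $\kappa(\phi)\in[1,2^{|\phi|}]$. Let $\alpha>\kappa(\phi)$. If any verifier establishes the bound $\varepsilon$ for a system at cost $q$, then our algorithm, which knows neither $\varepsilon$ nor $q$, establishes the bound $\alpha\varepsilon$ at cost $O_{\phi,\alpha}(q+\log\frac1\delta)$ with probability at least $\frac34$. For $1\le\alpha\le\kappa(\phi)$ no algorithm achieves this, unless the truth of $\phi$ depends only on the initial state. For $\alpha<\kappa(\phi)$ no function of $q$ bounds the cost. On the positive fragment of LTL studied by Cormie-Bowins and Van Breugel the threshold is one, and the cost is $O_\alpha(q)$, uniformly in the formula and in $\delta$.
\end{abstract}

\section{Introduction}

An explicit-state model checker for randomized code usually has room for only a small part of the state space. Zhang and Van Breugel \cite{ZB11} introduced a progress measure that turns the explored part into an upper bound on the probability of a violation. Cormie-Bowins and Van Breugel \cite{CB12} showed how to compute it for a positive fragment LTL$_+$ of linear temporal logic, provided that no violation has been found. Their method uses the fact that a positive formula has a worst continuation, which is the same for all histories. They observed that the method does not appear to extend to full LTL.

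Behind this work lies a more general question: what is the best bound that can be obtained for a given system from a given amount of exploration, and how should a model checker obtain it? A systematic search followed by a computation of progress is one method. Sampling executions, at the price of a small probability of error, is another. Each can be arbitrarily more expensive than the other (Example~\ref{ex:two}), and they can be combined in many ways.

We compare a model checker with all such methods at once. For a system $\Sys$, let $\opt(\Sys,\varepsilon,\delta)$ be the least number of transitions with which any randomized verifier establishes that the probability of a violation is at most $\varepsilon$. The verifier may be designed with complete knowledge of $\Sys$, but on every system it must make a false claim with probability at most $\delta$. A model checker that comes within a constant factor of this cost on every system is called \emph{instance optimal} \cite{FLN03}. We allow it to establish the bound $\alpha\varepsilon$ in place of $\varepsilon$, and to spend an additional $O(\log\frac1\delta)$ transitions. We then determine exactly which factors $\alpha$ are possible.

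Throughout, systems are finite and purely probabilistic, $0<\delta\le\frac14$, and only explored transitions are counted. Our contributions are the following.
\begin{enumerate}
\item We associate with every LTL formula $\phi$ a computable rational number $\kappa(\phi)$. It measures how far $\phi$ is from having a worst continuation, among histories that can remain unverified together forever. It equals one for LTL$_+$, for co-safety formulae and for all formulae $\always\psi$. In general it can be exponential in the size of $\phi$.
\item We give a simple algorithm that is instance optimal for every $\alpha>\kappa(\phi)$ (Theorem~\ref{thm:upper}). It reports a non-increasing sequence of bounds and can be stopped whenever memory runs out. For LTL$_+$ the constant factor depends only on $\alpha$, and there is no additive term.
\item We prove that no algorithm is instance optimal for $1\le\alpha\le\kappa(\phi)$, unless the truth of $\phi$ depends only on the initial state (Theorem~\ref{thm:main}).
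\end{enumerate}

The main step is a structure theorem (Theorem~\ref{thm:structure}). It shows that if a system can be verified cheaply by any means, then it has a small set of transitions outside of which a typical execution needs very little exploration. We obtain it from a mixed equilibrium of a game whose players are transitions.

\section{Verifiers and Their Cost}

We use the systems of \cite{CB12}, restricted to the finite case. Fix a finite set $\AP$ of atomic propositions and let $\Sigma=2^{\AP}$. A \emph{probabilistic transition system} (PTS) $\Sys$ has a finite set of states, each labelled with a letter of $\Sigma$, an initial state $s_0$, and a finite set $T_\Sys$ of transitions. Each transition has a source, a target and a positive rational probability. The probabilities of the transitions leaving a state add up to one.

A \emph{path} is a sequence of consecutive transitions starting in $s_0$. An \emph{execution path} is an infinite path. The \emph{trace} of a path is the sequence of labels of the states it visits. In particular, the trace of a path of $i\ge0$ transitions has $i+1$ letters. We write $\mu$ for the usual probability measure on execution paths. For a finite path $e$, we write $\mu(e)$ for the product of its probabilities.

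For LTL we refer to \cite[Chapter~5]{BK08}. We fix a formula $\phi$, write $|\phi|$ for the number of its subformulae, and put
\[
v(\Sys)=\mu\{\,e\mid \trace(e)\not\models\phi\,\}.
\]
The formula is \emph{trivial} if its truth on an infinite word is determined by the first letter.

\begin{definition}
The \emph{record} of a state consists of its name, its label, and the names and probabilities of its outgoing transitions. A \emph{procedure} is a randomized algorithm that starts with the record of $s_0$. It may \emph{explore} any transition listed in a record that it holds, and it then receives the record of the target. Its \emph{cost} is the number of distinct transitions explored.
\end{definition}

The explored transitions form a search in the sense of \cite{CB12}, and the cost is the size of this search. Computation on the explored part is not charged.

\begin{definition}
Let $\varepsilon>0$ and $0<\delta\le\frac14$. An \emph{$(\varepsilon,\delta)$-verifier} is a procedure that accepts every PTS $\Sys'$ with $v(\Sys')>\varepsilon$ with probability at most $\delta$. We write $\opt(\Sys,\varepsilon,\delta)$ for the least $q$ such that some $(\varepsilon,\delta)$-verifier, with probability at least $\frac12$, accepts $\Sys$ at cost at most $q$.
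\end{definition}

This number is finite if and only if $v(\Sys)\le\varepsilon$. Note that the verifier is chosen after $\Sys$.

The progress measure provides examples of verifiers. Suppose that a model checker has explored a set $T$ of transitions of $\Sys$ and has made progress at least $1-\varepsilon$. Then $v(\Sys')\le\varepsilon$ for every $\Sys'$ that agrees with $\Sys$ on the explored part \cite{ZB11}. The procedure that explores $T$ and accepts if all records are as in $\Sys$ therefore never errs. Hence $\opt(\Sys,\varepsilon,\delta)\le|T|$.

\begin{example}\label{ex:two}
Let $\phi=\always a$ and let all states be labelled $\{a\}$. The \emph{plain sampler} draws $\lceil\varepsilon^{-1}\ln\frac1\delta\rceil$ execution paths, follows each until it has explored a bottom strongly connected component, and accepts if it has seen no violation. It is an $(\varepsilon,\delta)$-verifier.

Consider a complete binary tree of depth $d$, with fair choices and with self loops at the leaves. Progress $1-\varepsilon$ requires at least $(1-\varepsilon)2^d$ transitions. The plain sampler has cost $O(d\,\varepsilon^{-1}\ln\frac1\delta)$.

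Now let $s_0$ move with probability $1-\varepsilon$ to a state with a self loop, and with probability $\varepsilon$ to a very long line of states. Two transitions give progress $1-\varepsilon$. The plain sampler explores the whole line with probability at least $1-\delta$.
\end{example}

\begin{definition}\label{def:optimizable}
Let $\alpha\ge1$. The formula $\phi$ is \emph{$\alpha$-optimizable} if there is a constant $C$ with the following property. For all $\varepsilon>0$ and $0<\delta\le\frac14$ there is an $(\alpha\varepsilon,\delta)$-verifier that, on every PTS $\Sys$ with $v(\Sys)\le\varepsilon$, with probability at least $\frac12$ accepts at cost at most
\[
C\bigl(\opt(\Sys,\varepsilon,\delta)+\ln\tfrac1\delta\bigr).
\]
\end{definition}

Here the verifier is chosen before $\Sys$.

\section{The Threshold of a Formula}

A finite word $\sigma$ is \emph{good} if $\sigma\rho\models\phi$ for all $\rho\in\Sigma^\omega$ \cite{KV01}. Extensions of good words are good.

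The \emph{type} of an infinite word is the set of subformulae of $\phi$ that it satisfies. There are at most $2^{|\phi|}$ types. The words of a given type form a nonempty $\omega$-regular language, so one of them is ultimately periodic. By the expansion laws of LTL, the type of $\sigma\rho$ is determined by $\sigma$ and the type of $\rho$. Let $V(\sigma)$ be the set of types of the words $\rho$ with $\sigma\rho\not\models\phi$. Then $\sigma$ is good if and only if $V(\sigma)=\emptyset$. For a letter $\ell$, the set $V(\sigma\ell)$ is determined by $V(\sigma)$ and $\ell$. Thus the sets $V(\sigma)$ are the states of a deterministic finite automaton, which can be computed from $\phi$.

\begin{definition}
The number $K=K(\phi)$ is the least positive integer for which there are infinite words $\rho_1,\dots,\rho_K$ such that every finite word $\sigma$ that is not good satisfies $\sigma\rho_i\not\models\phi$ for some $i$.
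\end{definition}

Taking one word of each type shows that $K\le2^{|\phi|}$. If $K>1$, different histories may need different continuations to violate $\phi$. When such histories lead to the same state, they share their future, and a verifier can conclude that not all of them end in a violation. As we will see, this affects the threshold only for histories that can remain unverified together forever.

\begin{definition}
A \emph{tangle} is a finite nonempty set $W$ of nonempty finite words with a common first letter, for which there is a $u\in\Sigma^\omega$ such that none of the words $\sigma u$ with $\sigma\in W$ has a good prefix. The number $\kappa(W)$ is defined by
\[
\frac1{\kappa(W)}=\min_p\ \max_{\rho\in\Sigma^\omega}\ p\{\,\sigma\in W\mid\sigma\rho\not\models\phi\,\},
\]
where $p$ ranges over the probability distributions on $W$. The \emph{threshold} $\kappa=\kappa(\phi)$ is the supremum of $\kappa(W)$ over all tangles. It is one if there is no tangle.
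\end{definition}

\begin{proposition}\label{prop:kappa}
\leavevmode
\begin{itemize}
\item[(a)] The threshold is rational and computable, and $1\le\kappa\le K$. If a tangle exists, then the supremum is attained, with a rational distribution $p$.
\item[(b)] There is an integer $H\ge0$ with the following property. Let $W$ be a finite nonempty set of nonempty words with a common first letter. If there is a $u\in\Sigma^H$ such that no word $\sigma u$ with $\sigma\in W$ is good, then $W$ is a tangle.
\end{itemize}
\end{proposition}
\begin{proof}
Let $U(W)$ be the set of finite words $u$ such that no $\sigma u$ with $\sigma\in W$ is good. It is closed under prefixes, it is regular, and it depends only on the family $\{V(\sigma)\mid\sigma\in W\}$. There are finitely many such families, and those arising from words with a common first letter can be read off the automaton. By K\"onig's lemma, such a set $W$ is a tangle if and only if $U(W)$ is infinite, which is decidable.

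For (a), note that $1/\kappa(W)$ is the value of a finite zero-sum game. Its rows are the sets $V(\sigma)$ with $\sigma\in W$, its columns are the types, and its entries indicate membership. So the value and an optimal $p$ are rational and computable, and only finitely many values occur. No word of a tangle is good. Hence, for every $p$, one of $\rho_1,\dots,\rho_K$ causes a violation with probability at least $1/K$.

For (b), let $H$ be larger than the length of every word in every finite set $U(W)$. There are only finitely many such sets.
\end{proof}

From now on, $H=H(\phi)$ is the least integer with property (b). Recall that LTL$_+$ consists of the formulae built from true, false and atomic propositions by conjunction, disjunction, next, until and release.

\begin{proposition}\label{prop:classes}
If $\phi$ is an LTL$_+$ formula, the negation of an LTL$_+$ formula, or of the form $\always\psi$ for an LTL formula $\psi$, then $K=\kappa=1$ and $H=0$. If $\phi$ is a co-safety formula, that is, every word satisfying $\phi$ has a good prefix, then $\kappa=1$.
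\end{proposition}
\begin{proof}
By structural induction, an LTL$_+$ formula remains true when atomic propositions are added to the letters of a word. So we can take $\rho_1=\emptyset^\omega$ for an LTL$_+$ formula, as in \cite[Section~4]{CB12}, and $\rho_1=\AP^\omega$ for its negation. For $\always\psi$, take any $\rho_1$ that violates $\psi$; if there is none, all words are good. In each case $K=1$, and so $\kappa=1$. If $\sigma$ is not good, then $\sigma\rho_1$ violates $\phi$ and therefore has no good prefix. Hence $H=0$.

If $\phi$ is a co-safety formula and $u$ shows that $W$ is a tangle, then $\sigma u\not\models\phi$ for all $\sigma\in W$. Hence $\kappa(W)=1$.
\end{proof}

\begin{example}
Let $\phi=\bigvee_{i=1}^n(\nxt a_i\leftrightarrow\eventually b_i)$. The $2^n$ two-letter words $\emptyset\,\ell$ with $\ell\subseteq\{a_1,\dots,a_n\}$ form a tangle, with $u=\emptyset^\omega$. Every continuation causes a violation for exactly one of them, so $\kappa\ge2^n$. The continuations $\ell^\omega$ with $\ell\subseteq\{b_1,\dots,b_n\}$ show that $K\le2^n$. Hence $\kappa=2^n$.
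\end{example}

\section{The Structure of Cheaply Verifiable Systems}

In this section we fix a PTS $\Sys$ and numbers $\varepsilon>0$ and $0<\delta\le\frac14$ such that $q=\opt(\Sys,\varepsilon,\delta)$ is finite. We also fix $0<\gamma\le\frac1{10}$ and put
\[
\eta=\frac\gamma6,\qquad \Lambda=\frac{\ln(1/\delta)}{4\ln(1/\eta)}.
\]
Then $\eta^{4\Lambda}=\delta$. Moreover $\Lambda\ge2\eta$, because $8\eta\ln(1/\eta)\le\frac{8}{60}\ln60<\ln4$. For a function $x$ on transitions and a set $B$ of transitions, $x(B)$ denotes the sum of $x$ over $B$.

We first measure the harm that can be done by changing the targets of a set of transitions.

\begin{definition}
Let $B\subseteq T_\Sys$ and $t\in T_\Sys$. Let $P_B(t)$ be the set of finite paths that end in the source of $t$ and contain no transition of $B\cup\{t\}$. We define
\begin{align*}
a_B(t)&=\sum\{\,\mu(et)\mid e\in P_B(t),\ \trace(e)\text{ is not good}\,\},\\
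w_B(t)&=\max_{\rho\in\Sigma^\omega}\sum\{\,\mu(et)\mid e\in P_B(t),\ \trace(e)\rho\not\models\phi\,\},
\end{align*}
where the sums range over $e$. Let $v_B$ be the measure of the execution paths that avoid $B$ and violate $\phi$, and let $\risk(B)=v_B+w_B(B)$.
\end{definition}

The maximum exists, since the sum depends only on the type of $\rho$. By the definition of $K$,
\begin{equation}\label{eq:aw}
a_B(t)\le K\,w_B(t).
\end{equation}

A \emph{lasso} for an ultimately periodic word is a line of states ending in a cycle, with transitions of probability one, whose labels spell that word.

\begin{proposition}\label{prop:redirect}
Let $D\subseteq B\subseteq T_\Sys$. There is a PTS $\Sys'$, obtained from $\Sys$ by adding lassos and changing the targets of the transitions in $D$, such that $v(\Sys')\ge v_B+w_B(D)$.
\end{proposition}
\begin{proof}
For each $t\in D$, choose an ultimately periodic $\rho_t$ that attains the maximum in $w_B(t)$, and redirect $t$ to a new lasso for $\rho_t$. The execution paths that avoid $B$ keep their traces and their measure. For $t\in D$ and $e\in P_B(t)$, the path $et$ keeps its probability, and its only extension has trace $\trace(e)\rho_t$. All these sets of execution paths are disjoint.
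\end{proof}

Next, we extract from an optimal verifier a weight for each transition. A set that the verifier rarely inspects must have small risk. To obtain the right dependence on $\delta$, we change a random subset of the set.

\begin{proposition}\label{prop:weights}
There is a function $x:T_\Sys\to[0,1]$ with $x(T_\Sys)\le6q$ and the following property. Let $L=\{\,t\mid x(t)\le\eta\,\}$. If $B\subseteq L$ and $x(B)\le\Lambda$, then $\risk(B)\le\varepsilon/(1-\gamma)$.
\end{proposition}
\begin{proof}
Take a verifier that attains $q$. Let $Q_0$ be the set of transitions that it explores on $\Sys$, conditioned on acceptance at cost at most $q$. Let $Q$ be the union of six independent copies of $Q_0$, and let $x(t)=\Pr(t\in Q)$. Then $x(T_\Sys)\le6q$.

Suppose that $D\subseteq B$ and $v_B+w_B(D)>\varepsilon$. The verifier accepts the PTS $\Sys'$ of Proposition~\ref{prop:redirect} with probability at most $\delta$. A run on $\Sys$ that explores no transition of $D$ is also a run on $\Sys'$. Hence $\Pr(Q_0\cap D=\emptyset)\le2\delta\le\sqrt\delta$, and so
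\begin{equation}\label{eq:miss}
\Pr(Q\cap D=\emptyset)\le\delta^3\le\delta/16.
\end{equation}

Now let $B\subseteq L$ with $x(B)\le\Lambda$. Write $R=\risk(B)$ and $w=w_B$, and assume that $(1-\gamma)R>\varepsilon$. Choose $F\subseteq B$ by including each element with probability $\eta$, independently of the others and of $Q$. Consider the event
\[
\mathcal{E}:\qquad w(F)\le\gamma R\quad\text{and}\quad Q\cap B\subseteq F.
\]
For each fixed $F$ with $w(F)\le\gamma R$, we can apply \eqref{eq:miss} to $D=B\setminus F$. Thus $\Pr(\mathcal{E})\le\delta/16$.

On the other hand, $\Ex\,w(Q\cap B)\le\eta R$ and $\Ex\,|Q\cap B|\le\Lambda$. By Markov's inequality, with probability at least $\frac12$ we have both $w(Q\cap B)\le4\eta R$ and $|Q\cap B|\le4\Lambda$. Fix such a $Q$. Then $F$ contains $Q\cap B$ with probability at least $\eta^{4\Lambda}=\delta$. Independently of this, $w(F\setminus Q)\le2\eta R$ with probability at least $\frac12$, again by Markov's inequality. If both happen, then $w(F)\le6\eta R=\gamma R$. Hence $\Pr(\mathcal{E})\ge\delta/4$, a contradiction.
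\end{proof}

We keep $x$ and $L$ for the rest of the section.

\begin{definition}
Position $i$ of the execution path $e=t_1t_2\ldots$ is \emph{active} if $\trace(t_1\ldots t_{i-1})$ is not good. We write $\act(e)$ for the set of transitions at active positions of $e$. For $B\subseteq T_\Sys$, let
\[
f(B)=\mu\{\,e\mid\act(e)\cap B\ne\emptyset\,\}.
\]
\end{definition}

The active positions form an initial segment. Splitting according to the first transition in $B$, we get $f(B)=a_B(B)$. By \eqref{eq:aw} and Proposition~\ref{prop:weights},
\begin{equation}\label{eq:f}
f(B)\le2K\varepsilon\qquad\text{if $B\subseteq L$ and $x(B)\le\Lambda$.}
\end{equation}
For $t\notin B$, the number $a_B(t)$ is the probability that $t$ occurs at an active position before any transition of $B$.

We now look for a set $B$ of small weight such that paths use few transitions of $L$ before they reach $B$. It is natural to put $t$ into $B$ if $a_B(t)$ is large compared with $x(t)$. However, doing so may shield transitions that were put into $B$ earlier. We therefore make all these decisions simultaneously.

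\begin{proposition}\label{prop:nash}
There is a set $B\subseteq L$ with $x(B)\le\Lambda$ and $a_B(L\setminus B)\le144K\varepsilon q/\Lambda$.
\end{proposition}
\begin{proof}
Let $\theta=12K\varepsilon/\Lambda$. Consider the finite game in which each $t\in L$ is a player who decides whether to join $B$. The payoff of $t$ is $a_B(t)-\theta x(t)$ if it joins, and zero otherwise. Every finite game has an equilibrium in mixed strategies \cite{N51}. Take one. It gives a random set $B$ that contains each $t\in L$ independently, with some probability $y(t)$.

Let $\bar a(t)=\Ex\,a_B(t)$. Since $a_B(t)$ depends only on $B\setminus\{t\}$, it is independent of the decision of $t$. The equilibrium conditions say that
\[
y(t)>0\ \text{ implies }\ \bar a(t)\ge\theta x(t),\qquad
y(t)<1\ \text{ implies }\ \bar a(t)\le\theta x(t).
\]
Therefore
\begin{align}
\theta\,\Ex\,x(B)&\le\sum_{t\in L}y(t)\bar a(t)=\Ex\,f(B),\label{eq:in}\\
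\Ex\,a_B(L\setminus B)&=\sum_{t\in L}(1-y(t))\bar a(t)\le6\theta q.\label{eq:out}
\end{align}

Each element of $L$ has weight at most $\eta\le\Lambda/2$. So any $B\subseteq L$ can be split into parts of weight at most $\Lambda$, all but one of which have weight at least $\Lambda/2$. The function $f$ is subadditive, and so \eqref{eq:f} gives
\[
f(B)\le2K\varepsilon\,(2x(B)/\Lambda+1).
\]
With $z=\Ex\,x(B)/\Lambda$, inequality \eqref{eq:in} now yields $12z\le4z+2$, that is, $z\le\frac14$. By Markov's inequality, $x(B)>\Lambda$ has probability at most $\frac14$. By \eqref{eq:out}, $a_B(L\setminus B)>12\theta q$ has probability at most $\frac12$. Hence some $B$ satisfies both requirements.
\end{proof}

We can now prove the structure theorem. Its conclusion no longer mentions a verifier.

\begin{theorem}\label{thm:structure}
There are a set $A$ of at most $36q/\gamma$ transitions and a measurable set $G$ of execution paths, all of which satisfy $\phi$, such that
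\[
1-\mu(G)\le\frac{\kappa\varepsilon}{1-\gamma}
\qquad\text{and}\qquad
\int_G|\act(e)\setminus A|\,d\mu(e)\le K\varepsilon\Bigl(\frac{144q}{\Lambda}+2H\Bigr).
\]
\end{theorem}
\begin{proof}
Let $A=T_\Sys\setminus L$. Then $|A|\le6q/\eta=36q/\gamma$. Take $B$ as in Proposition~\ref{prop:nash}. Let $G$ consist of the execution paths $t_1t_2\ldots$ of the following two kinds:
\begin{itemize}
\item those that avoid $B$ and satisfy $\phi$;
\item those whose first transition in $B$ is $t_{i+1}$, for some $i\ge0$, and for which $\trace(t_1\ldots t_{i+H})$ is good.
\end{itemize}
All these paths satisfy $\phi$.

Fix $t\in B$ and $u\in\Sigma^H$. Let $P$ be the set of those $e\in P_B(t)$ for which $\trace(e)u$ is not good. We claim that
\begin{equation}\label{eq:tangle}
\sum_{e\in P}\mu(et)\le\kappa\,w_B(t).
\end{equation}
We may assume that $P$ is nonempty. Group its elements according to $V(\trace(e))$, and choose the trace of one element from each of the finitely many groups. The chosen words start with the label of $s_0$, so they form a tangle by Proposition~\ref{prop:kappa}(b). Give each word a probability proportional to the sum of $\mu(et)$ over its group. By the definition of $\kappa$, some $\rho$ causes a violation with probability at least $1/\kappa$. Whether $\trace(e)\rho$ violates $\phi$ depends only on the group of $e$. This proves \eqref{eq:tangle}.

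Given that an execution path starts with $et$, where $e\in P_B(t)$, the $H$ letters that follow $\trace(e)$ have a distribution that depends on $t$ but not on $e$. We average \eqref{eq:tangle} over this distribution. It follows that the paths outside $G$ whose first transition in $B$ is $t$ have measure at most $\kappa w_B(t)$. Hence, by Proposition~\ref{prop:weights},
\[
1-\mu(G)\le v_B+\kappa\,w_B(B)\le\kappa\,\risk(B)\le\frac{\kappa\varepsilon}{1-\gamma}.
\]

Finally, let $e\in G$. The set $\act(e)\setminus A$ consists of the transitions of $L\setminus B$ that occur at an active position before any transition of $B$, and of at most $H$ further transitions. There are further transitions only if $\act(e)$ meets $B$. So the integral is at most $a_B(L\setminus B)+Hf(B)$. Now apply Proposition~\ref{prop:nash} and \eqref{eq:f}.
\end{proof}

\section{An Algorithm to Bound the Probability of a Violation}

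By Theorem~\ref{thm:structure}, sampled paths that lie in $G$ are cheap to follow, provided that explored transitions are remembered. Paths outside $G$ may be arbitrarily expensive, and an algorithm cannot tell the two kinds apart. Our algorithm therefore keeps a pool of unfinished paths and never insists on finishing a particular one.

To \emph{advance} a path, we extend it at random according to the recorded probabilities, until one of the following cases applies.
\begin{enumerate}
\item The trace so far is good. Then the path has \emph{passed}.
\item No unexplored transition can be reached from the current state. Then we compute the conditional probability of $\phi$ given the path so far, which is an LTL model checking problem for a known finite Markov chain \cite{CY95}. With that probability the path has \emph{passed}, and otherwise it has \emph{failed}.
\item The transition drawn next is unexplored. Then the path is \emph{waiting} for this transition. It continues along this transition once it has been explored.
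\end{enumerate}
Since the explored part is finite, almost surely one of these cases occurs.

\begin{definition}
The \emph{pool algorithm} has parameters $0<\gamma\le\frac1{10}$ and $0<\delta\le\frac14$. Let $h=\lceil8\gamma^{-2}\ln\frac1\delta\rceil$. Let $m$ be the number of paths started so far, initially zero. The algorithm repeats the following step.
\begin{itemize}
\item If fewer than $h$ paths are waiting or have failed, it \emph{reports} the bound
\[
\min\Bigl(1,\frac{h}{(1-\gamma)m}\Bigr),
\]
which is read as $1$ if $m=0$. It then starts a new path in $s_0$ and advances it.
\item Otherwise, if some path is waiting, it picks a waiting path uniformly at random and explores the transition for which that path is waiting. It then advances all paths that were waiting for this transition.
\item Otherwise it halts.
\end{itemize}
\end{definition}

The number of waiting and failed paths together never exceeds $h$. The algorithm does not use $\varepsilon$, $\kappa$, $K$ or $H$.

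For the analysis, we draw independent execution paths $e_1,e_2,\ldots$ from $\mu$ in advance. We let the $i$th path follow $e_i$, and in case~2 we let it pass if and only if $e_i$ satisfies $\phi$. By the Markov property, this does not change the distribution of the run. A path that has passed now satisfies $\phi$, and a path that has failed violates it. If the $i$th path is waiting for $t$, then $t\in\act(e_i)$.

\begin{proposition}\label{prop:sound}
On every PTS $\Sys$, with probability at least $1-\delta$, all reported bounds are at least $v(\Sys)$.
\end{proposition}
\begin{proof}
We may assume that $v=v(\Sys)>0$. Let $m_0=\lceil h/((1-\gamma)v)\rceil$. If a bound below $v$ is reported, then at that moment $m\ge m_0$, and all but fewer than $h$ of the started paths have passed. So the number $X$ of violating paths among $e_1,\dots,e_{m_0}$ is less than $h\le(1-\gamma)\Ex X$. By the Chernoff bound, this has probability at most $\exp(-\gamma^2h/2)\le\delta$.
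\end{proof}

Hence the last reported bound is valid with confidence $1-\delta$, whatever rule is used to stop the algorithm.

\begin{theorem}\label{thm:upper}
There is an absolute constant $C_0$ with the following property. Let $\phi$ be an LTL formula, let $\Sys$ be a PTS, and let $\varepsilon>0$ be such that $q=\opt(\Sys,\varepsilon,\delta)$ is finite. With probability at least $\frac34$, the pool algorithm reports a bound of at most $(1+10\gamma)\kappa\varepsilon$ at cost at most
\[
C_0\,K\gamma^{-3}\bigl(q\ln\tfrac1\gamma+H\ln\tfrac1\delta\bigr).
\]
\end{theorem}
\begin{proof}
If $\kappa\varepsilon\ge1$, the first report suffices. Otherwise, let $\varepsilon'=\kappa\varepsilon/(1-\gamma)\le2$ and $M=\lfloor(1-2\gamma)h/\varepsilon'\rfloor$. Since $\gamma h\ge2$, we have $M\ge(1-3\gamma)h/\varepsilon'$. So the bound reported for $m=M$ is at most
\[
\frac{\kappa\varepsilon}{(1-\gamma)^2(1-3\gamma)}\le\frac{\kappa\varepsilon}{1-5\gamma}\le(1+10\gamma)\kappa\varepsilon.
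\]
We show that this report is likely to be made at low cost. Before it is made, only the paths $e_1,\dots,e_M$ are used.

Take $A$ and $G$ from Theorem~\ref{thm:structure}. Let $\mathcal{G}$ be the event that at most $(1-\gamma)h$ of $e_1,\dots,e_M$ lie outside $G$. Their number is binomial with mean at most $(1-2\gamma)h$. By Chebyshev's inequality, $\mathcal{G}$ fails with probability at most $1/(\gamma^2h)\le\frac18$.

Let $U$ be the union of the sets $\act(e_i)$ with $i\le M$ and $e_i\in G$. Since $M\le h/\varepsilon$,
\begin{equation}\label{eq:U}
\Ex|U|\le\frac{36q}\gamma+hK\Bigl(\frac{144q}\Lambda+2H\Bigr)
=O\Bigl(K\gamma^{-2}\bigl(q\ln\tfrac1\gamma+H\ln\tfrac1\delta\bigr)\Bigr).
\end{equation}

Fix paths $e_1,\dots,e_M$ for which $\mathcal{G}$ holds. The only remaining randomness is the choice among waiting paths. Consider a step, before the report for $m=M$, at which $h$ paths are waiting or have failed. At least $\gamma h$ of them lie in $G$. Paths in $G$ do not fail, so these paths are waiting. Hence the algorithm does not halt. Moreover, conditional on all earlier choices, it picks a path in $G$ with probability at least $\gamma$, and in that case it explores a new transition of $U$.

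Every step starts a path or explores a new transition, and $\Sys$ is finite. So the report is made. Let $Y$ be the cost up to that moment. At most $|U|$ steps explore a transition of $U$. Therefore $\gamma\,\Ex[Y\mid e_1,\dots,e_M]\le|U|$ on $\mathcal{G}$.

By Markov's inequality, the probability that $\mathcal{G}$ holds and $Y>8\,\Ex|U|/\gamma$ is at most $\frac18$. Together with \eqref{eq:U}, this proves the theorem.
\end{proof}

For the formulae with a worst continuation, Proposition~\ref{prop:classes} removes all dependence on $\phi$ and $\delta$ from the comparison.

\begin{corollary}\label{cor:positive}
Let $\phi$ be an LTL$_+$ formula, the negation of one, or of the form $\always\psi$. For every PTS $\Sys$ and every $\varepsilon>0$ with $v(\Sys)\le\varepsilon$, with probability at least $\frac34$ the pool algorithm reports a bound of at most $(1+10\gamma)\varepsilon$ at cost at most $C_0\,\gamma^{-3}\ln\frac1\gamma\cdot\opt(\Sys,\varepsilon,\delta)$.
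\end{corollary}

This also allows a comparison with procedures that estimate $v(\Sys)$ from both sides.

\begin{corollary}
Let $\phi$ be an LTL$_+$ formula and let $0<\xi,\delta\le\frac14$. There is a procedure that reports intervals and has the following properties on every PTS $\Sys$.
\begin{itemize}
\item[(a)] With probability at least $1-2\delta$, all reported intervals contain $v(\Sys)$.
\item[(b)] Suppose that some procedure, on every PTS $\Sys'$, outputs a number further than $\xi$ from $v(\Sys')$ with probability at most $\delta$. Suppose also that on $\Sys$, with probability at least $\frac34$, it outputs a number at cost at most $q$. Then, with probability at least $\frac12$, our procedure reports an interval of length at most $6\xi$ at cost $O(q\,\xi^{-3}\ln\frac1\xi)$.
\end{itemize}
\end{corollary}
\begin{proof}
Run separate pool algorithms for $\phi$ and $\neg\phi$, with $\gamma=\xi/10$. Let them take turns in exploring a transition, and stop either one once its bound is at most $\xi$. If their current bounds are $b$ and $b'$, report $[1-b',b]$. Proposition~\ref{prop:sound} gives (a).

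For (b), let $v=v(\Sys)$. Run the given procedure and accept if its output is at most $v+\xi$. This is a $(v+2\xi,\delta)$-verifier for $\phi$, and with probability at least $\frac12$ it accepts $\Sys$ at cost at most $q$. In the same way we obtain a $(1-v+2\xi,\delta)$-verifier for $\neg\phi$. By Corollary~\ref{cor:positive}, with probability at least $\frac12$ we reach $b+b'\le(1+\xi)(1+4\xi)\le1+6\xi$ within the stated cost.
\end{proof}

\section{A Matching Lower Bound}

We now show that the factor $\kappa$ cannot be avoided. We build systems in which the histories of a tangle merge at many different states. A verifier that knows the system confirms this with a few spot checks. A verifier that does not know it is unlikely ever to see two histories merge.

\begin{proposition}\label{prop:lower}
Let $\phi$ be nontrivial. There is a constant $c$, depending only on $\phi$, with the following property. Let $\alpha\ge1$ and $0<\delta\le\frac14$, and let $\varepsilon,\lambda,\lambda'\in(0,1)$ satisfy $\lambda<\kappa\varepsilon$ and $\lambda'>\alpha\varepsilon$. For every $(\alpha\varepsilon,\delta)$-verifier $\mathcal{V}$ and every integer $n\ge1$ there is a PTS $\Sys$ such that
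\[
\opt(\Sys,\varepsilon,\delta)\le\frac{c\ln(1/\delta)}{\kappa\varepsilon-\lambda},
\]
and the probability that $\mathcal{V}$ accepts $\Sys$ at cost at most $n$ is at most $\delta+\frac18+\Delta$, where
\[
\Delta=|\lambda-\lambda'|\sqrt{\frac{n}{2\lambda'(1-\lambda')}}.
\]
\end{proposition}
\begin{proof}
\emph{The words.} We choose a tangle $\{\sigma_1,\dots,\sigma_r\}$, with first letter $\ell$ and infinite word $u$, and positive rational probabilities $p_1,\dots,p_r$ such that
\begin{equation}\label{eq:cancel}
\sum\{\,p_j\mid\sigma_j\rho\not\models\phi\,\}\le1/\kappa\qquad\text{for all }\rho\in\Sigma^\omega,
\end{equation}
and such that $\ell\rho_0\models\phi$ for some ultimately periodic $\rho_0$. If $\kappa>1$, we take an optimal tangle and distribution from Proposition~\ref{prop:kappa}(a) and drop the words of probability zero. Then \eqref{eq:cancel} shows that some word $\sigma_j\rho$ satisfies $\phi$, so $\rho_0$ exists. If $\kappa=1$, nontriviality gives words $\ell\rho_0\models\phi$ and $\ell u\not\models\phi$, and we take the tangle $\{\ell\}$.

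Next, we remove the first letter of $u$ and append it to every $\sigma_j$. This preserves all the above properties. Now the words $\sigma_j$ have length at least two and share their last letter. Let $u'$ consist of the first $n$ letters of $u$. Since $\sigma_ju'$ is not good, there is an ultimately periodic $\rho_j$ with $\sigma_ju'\rho_j\not\models\phi$.

\emph{The systems.} Write $[N]=\{1,\dots,N\}$. Given $\pi:[r]\times[N]\to[rN]$ and $Z\subseteq[rN]$, we define a PTS $\Sys(\pi,Z)$ as follows.
\begin{itemize}
\item It contains a lasso for each of $\rho_0,\dots,\rho_r$.
\item For each $z\in[rN]$ it has a state, called \emph{junction} $z$, labelled with the last letter of the $\sigma_j$. The junction is followed by its own line of $n$ states that spells $u'$. The last of these leads to the lasso for $\rho_j$, where $j$ is least such that $z=\pi(j,i)$ for some $i$, and $j=1$ if there is no such pair.
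\item The state $s_0$ is labelled $\ell$. For each $(j,i)\in[r]\times[N]$ it has a transition $t_{ji}$ of probability $p_j/N$. If $\pi(j,i)\notin Z$, then $t_{ji}$ leads to the lasso for $\rho_0$. Otherwise $t_{ji}$ starts a path with trace $\sigma_j$ that ends in junction $\pi(j,i)$. We call this path a \emph{corridor}. It has its own intermediate states, and its other transitions have probability one.
\end{itemize}
States and transitions are named by their indices and positions in this description, independently of $\pi$ and $Z$.

We consider two random systems. In the \emph{separated} system $\mathcal{X}$, the map $\pi$ is a uniformly random bijection, and $Z$ contains each element independently with probability $\lambda'$. In the \emph{merged} system $\mathcal{Y}$, we put $\pi(j,i)=g(\pi_j(i))$. Here $\pi_1,\dots,\pi_r$ are uniformly random permutations of $[N]$, the map $g:[N]\to[rN]$ is a uniformly random injection, and $Z$ contains each element with probability $\lambda$. All these choices are independent. Below, $o(1)$ refers to $N\to\infty$ with everything else fixed.

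\emph{The verifier $\mathcal{V}$ rarely accepts $\mathcal{Y}$ at low cost.} In $\mathcal{X}$, an execution path violates $\phi$ if and only if it enters a corridor. So $v(\mathcal{X})$ has mean $\lambda'$ and variance at most $1/N$. Since $\lambda'>\alpha\varepsilon$, the verifier $\mathcal{V}$ accepts $\mathcal{X}$ with probability at most $\delta+o(1)$.

Whenever $\mathcal{V}$ explores a transition $t_{ji}$, we reveal to it the number $\pi(j,i)$ and a bit that says whether $\pi(j,i)\in Z$. These answers determine all the records that it receives at cost at most $n$, because it cannot get past the line that follows a junction.

In $\mathcal{X}$, each revealed number is uniform among those not revealed before, and its bit is an independent coin with bias $\lambda'$. In $\mathcal{Y}$, suppose that no number has been repeated so far. The next value $\pi_j(i)$ is uniform over at least $N-n$ values, given the earlier ones. So the next number is a repetition with probability at most $n/(N-n)$. If it is not, then it is uniform among the numbers not revealed before, and its bit is an independent coin with bias $\lambda$.

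The relative entropy of a coin with bias $\lambda$ with respect to one with bias $\lambda'$ is at most $(\lambda-\lambda')^2/(\lambda'(1-\lambda'))$. By Pinsker's inequality, the two sequences of $n$ coins have total variation distance at most $\Delta$. So the runs on $\mathcal{X}$ and $\mathcal{Y}$ can be coupled to agree up to cost $n$, except with probability $\Delta+n^2/(N-n)$. Hence $\mathcal{V}$ accepts $\mathcal{Y}$ at cost at most $n$ with probability at most $\delta+\Delta+o(1)$.

Let $\bar\lambda$ be the fraction of those $k\in[N]$ for which $g(k)\in Z$. With probability $1-o(1)$ we have $\bar\lambda\le(\lambda+\kappa\varepsilon)/2$. For large $N$ we can therefore fix an outcome $\Sys$ of $\mathcal{Y}$ that satisfies this inequality and that $\mathcal{V}$ accepts at cost at most $n$ with probability at most $\delta+\frac18+\Delta$.

\emph{A cheap verifier for $\Sys$.} For $k\in[N]$, let \emph{group} $k$ consist of the $r$ transitions $t_{ji}$ with $\pi_j(i)=k$, together with their corridors if $g(k)\in Z$. An execution path starts in a given group with probability $1/N$. Let $\zeta_0=(\kappa\varepsilon-\lambda)/(2\kappa)$.

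Our verifier explores $\lceil\zeta_0^{-1}\ln\frac1\delta\rceil$ groups, chosen uniformly and independently. If some $t_{ji}$ leads to the lasso for $\rho_0$ in $\Sys$, it also explores one such transition and that lasso. It rejects as soon as a record, including that of $s_0$, differs from the corresponding record of $\Sys$. Otherwise it accepts. It always accepts $\Sys$. The sizes of a group and of the lasso are bounded in terms of $\phi$, so the cost is as claimed.

It remains to show that this is an $(\varepsilon,\delta)$-verifier. Let $\Sys'$ be any PTS that passes the checks of $s_0$ and of the lasso, and let $\zeta$ be the fraction of groups whose check would fail on $\Sys'$. Consider a group $k$ that passes. If $g(k)\notin Z$, it contributes nothing to $v(\Sys')$. If $g(k)\in Z$, its $r$ corridors have traces $\sigma_j$ and probabilities $p_j/N$, and they end in one and the same state of $\Sys'$. The distribution of the continuation from this state does not depend on $j$. By \eqref{eq:cancel}, the group contributes at most $1/(\kappa N)$. Hence
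\[
v(\Sys')\le\zeta+\bar\lambda/\kappa\le\zeta+\varepsilon-\zeta_0.
\]
If $v(\Sys')>\varepsilon$, then $\zeta>\zeta_0$, and all sampled groups pass with probability at most $\delta$.
\end{proof}

Together with the pool algorithm, this gives our main result.

\begin{theorem}\label{thm:main}
Let $\phi$ be a nontrivial LTL formula and let $\alpha\ge1$. Then $\phi$ is $\alpha$-optimizable if and only if $\alpha>\kappa(\phi)$.

Moreover, if $\alpha<\kappa(\phi)$, then for all $0<\varepsilon<1/\alpha$ and $0<\delta\le\frac14$ there is a number $q$ with the following property. For every $(\alpha\varepsilon,\delta)$-verifier and every $n$, there is a PTS $\Sys$ with $\opt(\Sys,\varepsilon,\delta)\le q$ that the verifier accepts at cost at most $n$ with probability at most $\frac38$.
\end{theorem}
\begin{proof}
Let $\alpha>\kappa$. Choose $\gamma\le\frac1{10}$ with $(1+10\gamma)\kappa\le\alpha$. Run the pool algorithm and accept as soon as it reports a bound of at most $\alpha\varepsilon$. By Proposition~\ref{prop:sound} this is an $(\alpha\varepsilon,\delta)$-verifier, and by Theorem~\ref{thm:upper} it has the required cost.

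Let $\alpha<\kappa$ and $\varepsilon<1/\alpha$. Apply Proposition~\ref{prop:lower} with $\lambda=\lambda'$ strictly between $\alpha\varepsilon$ and $\min(1,\kappa\varepsilon)$. Then $\Delta=0$, and the bound on $\opt$ does not depend on $n$. This proves the second statement, which implies that $\phi$ is not $\alpha$-optimizable.

Finally, let $\alpha=\kappa$. Take $\varepsilon=1/(2\kappa)$ and $\delta=\frac14$. Given $n$, put $\xi=1/(40\sqrt n)$, $\lambda=\frac12-\xi$ and $\lambda'=\frac12+\xi$. Then $\Delta\le4\xi\sqrt n=\frac1{10}$. By Proposition~\ref{prop:lower}, for every $(\alpha\varepsilon,\delta)$-verifier there is a PTS with $\opt=O(\sqrt n)$ that it accepts at cost at most $n$ with probability at most $\frac14+\frac18+\frac1{10}<\frac12$. Since $n$ is arbitrary, no constant $C$ satisfies Definition~\ref{def:optimizable}.
\end{proof}

\section{Conclusion}

Our starting point was the work of Cormie-Bowins and Van Breugel \cite{CB12}, which builds on \cite{ZB11}. The model, the fragment LTL$_+$ and the role of a worst continuation come from there. Those papers evaluate a given search. K\v{r}et\'insk\'y and Meggendorfer \cite{KM20} use simulation as a heuristic to find a small set of states that is rarely left, called a core. Ahmadi et al.\ \cite{ACGMSZ22} prove that finding a smallest core of a Markov chain is NP-hard. All these methods produce bounds that hold with certainty, and Example~\ref{ex:two} shows that this can be far more expensive than our benchmark.

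Statistical model checking \cite{YS02,GS05} allows a probability of error. The number of samples in Example~\ref{ex:two} is essentially that of Grosu and Smolka \cite{GS05}. Daca et al.\ \cite{DHKP17} handle unbounded LTL properties with weaker access to the system than ours, given a lower bound on the transition probabilities. We are not aware of an earlier result that compares a model checker, system by system, with all randomized verifiers.

Instance optimality is due to Fagin, Lotem and Naor \cite{FLN03}. Charikar et al.\ \cite{CFGKRS02} compare query strategies with the cheapest deterministic proof. Our quantity $\opt$ is an analogue of Aaronson's randomized certificate complexity \cite{A08}, which Grossman, Komargodski and Naor \cite{GKN20} use as a benchmark for decision trees. Weighting positions by the probability that they are queried, as in Proposition~\ref{prop:weights}, is standard in that area. Estimating a probability by sampling until a fixed number of hits is analysed by Dagum et al.\ \cite{DKLR00}; the pool algorithm counts unfinished paths as provisional hits. The collision argument in Proposition~\ref{prop:lower} is of a kind familiar from property testing \cite{GR02}.

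Theorem~\ref{thm:main} shows that the step from LTL$_+$ to full LTL meets an obstacle that does not depend on the method used. For a positive formula, one algorithm is nearly as good on every system as a verifier designed for that system. For a formula such as $\nxt a\leftrightarrow\eventually b$, every algorithm must lose a factor of two in the bound or pay an unbounded factor in cost, however much computation it performs.

Several questions remain. We have counted explored transitions only, and simulating a path inside the explored part can take a long time. We have not tried to optimize the dependence on $\gamma$, $K$ and $H$ in Theorem~\ref{thm:upper}. The lower bound uses an initial state with many outgoing transitions, and for some formulae the threshold may be smaller if branching is bounded. Finally, we have not considered systems with nondeterminism.

\begin{thebibliography}{99}

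\bibitem{A08} S. Aaronson. Quantum certificate complexity. \emph{Journal of Computer and System Sciences} 74(3), 2008.

\bibitem{ACGMSZ22} A. Ahmadi, K. Chatterjee, A.K. Goharshady, T. Meggendorfer, R. Safavi and D. \v{Z}ikeli\'c. Algorithms and hardness results for computing cores of Markov chains. In \emph{FSTTCS}, LIPIcs 250, article 29, 2022.

\bibitem{BK08} C. Baier and J.-P. Katoen. \emph{Principles of Model Checking}. MIT Press, 2008.

\bibitem{CFGKRS02} M. Charikar, R. Fagin, V. Guruswami, J. Kleinberg, P. Raghavan and A. Sahai. Query strategies for priced information. \emph{Journal of Computer and System Sciences} 64(4), 2002.

\bibitem{CB12} E. Cormie-Bowins and F. van Breugel. Measuring progress of probabilistic LTL model checking. In \emph{QAPL}, 2012. arXiv:1207.0870.

\bibitem{CY95} C. Courcoubetis and M. Yannakakis. The complexity of probabilistic verification. \emph{Journal of the ACM} 42(4), 1995.

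\bibitem{DHKP17} P. Daca, T.A. Henzinger, J. K\v{r}et\'insk\'y and T. Petrov. Faster statistical model checking for unbounded temporal properties. \emph{ACM Transactions on Computational Logic} 18(2), 2017.

\bibitem{DKLR00} P. Dagum, R. Karp, M. Luby and S. Ross. An optimal algorithm for Monte Carlo estimation. \emph{SIAM Journal on Computing} 29(5), 2000.

\bibitem{FLN03} R. Fagin, A. Lotem and M. Naor. Optimal aggregation algorithms for middleware. \emph{Journal of Computer and System Sciences} 66(4), 2003.

\bibitem{GR02} O. Goldreich and D. Ron. Property testing in bounded degree graphs. \emph{Algorithmica} 32(2), 2002.

\bibitem{GKN20} T. Grossman, I. Komargodski and M. Naor. Instance complexity and unlabeled certificates in the decision tree model. In \emph{ITCS}, 2020.

\bibitem{GS05} R. Grosu and S.A. Smolka. Monte Carlo model checking. In \emph{TACAS}, 2005.

\bibitem{KM20} J. K\v{r}et\'insk\'y and T. Meggendorfer. Of cores: a partial-exploration framework for Markov decision processes. \emph{Logical Methods in Computer Science} 16(4), 2020.

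\bibitem{KV01} O. Kupferman and M.Y. Vardi. Model checking of safety properties. \emph{Formal Methods in System Design} 19(3), 2001.

\bibitem{N51} J. Nash. Non-cooperative games. \emph{Annals of Mathematics} 54(2), 1951.

\bibitem{YS02} H.L.S. Younes and R.G. Simmons. Probabilistic verification of discrete event systems using acceptance sampling. In \emph{CAV}, 2002.

\bibitem{ZB11} X. Zhang and F. van Breugel. A progress measure for explicit-state probabilistic model-checkers. In \emph{ICALP}, 2011.

\end{thebibliography}

\end{document}
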